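# Proxy-Free Deep Causal Learning: Two Feature Bottlenecks Identify Effects under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy causal learning removes hidden confounding with the help of two proxy variables. Its deep implementation passes the treatment through two networks, one for what the treatment reveals about the confounder and one for how it acts on the outcome. We show that these two networks can replace both proxies. Suppose that the confounder has $k\ge2$ classes, that its posterior depends on $p$ unknown nonlinear features of the treatment, and that the outcome depends on $b$ others. For generic mechanisms, every smallest model that fits the joint law of treatment and outcome has the correct interventional distributions, provided that $k\ge p+2$ and the two feature maps have no nonconstant common factor. If either condition fails, a model of the same size fits the data and gives a wrong answer. The result needs no proxy, instrument, parametric noise model or independence between treatment coordinates, and $b,k,p$ need not be known. Under stronger, quantitative assumptions, a network trained only to predict the outcome distribution recovers the structural function and the values of bandit policies. Its error is polynomial in its excess risk, with an exponent that does not depend on the dimension of the treatment.

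## 1 Introduction

A causal question asks what would have happened under a different action. Consider a clinician who chooses the doses of several drugs, the *treatment*, and later records a measure of recovery, the *outcome*. The stage of the disease affects both and may go unrecorded. Sicker patients then receive more medication and recover less, so a regression can make a useful drug look harmful. Such a variable is a hidden *confounder*.

Proxy causal learning (PCL) corrects for the confounder using two auxiliary measurements [11, 12]. The treatment-inducing proxy must have no direct effect on the outcome, and the outcome-inducing proxy must be unaffected by the treatment. Xu, Kanagawa and Gretton [22] extended PCL to high-dimensional data with the deep feature proxy variable method (DFPV). It learns one feature map of the treatment for predicting the outcome-inducing proxy, and a second for predicting the outcome. In their analysis the maps serve to approximate functions, and identification comes from the proxies.

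Valid proxies are hard to find, and later work has tried to use fewer. One proxy suffices if its error mechanism is known [11, 19], if it measures the untreated potential outcome [15], or if the outcome is deterministic [21]. Other methods split a large proxy into blocks, and require a valid held-out block [8] or three conditionally independent views [16].

Wang and Blei [20] proposed that a multivariate treatment might need no proxy at all. D'Amour [3] showed that this fails in general, even when a factor model for the treatment is correct. Subsequent positive results combine a model for the treatment distribution with auxiliary variables, null treatments or a parametric outcome law [13, 10]. The literature on mixtures of regressions instead identifies latent classes by restricting the noise, for example to be Gaussian or to be additive and independent [6, 9].

In this paper we prove that two feature bottlenecks identify causal effects from the treatment and outcome alone, when the confounder has finitely many classes. For generic mechanisms we give a necessary and sufficient condition. Competing explanations may use arbitrary locally Lipschitz feature maps, including ReLU networks, and nonparametric outcome laws.

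Several ingredients have precedents. Janzing et al. [7] and Sgouritsa et al. [18] used the geometry and rank of conditional distributions to distinguish a discrete confounder from a direct effect. Chalupka et al. [2] defined causal features of images and learned them with the help of experiments. Henry et al. [5] showed that a known excluded variable determines a finite mixture up to a linear transformation. Our condition on common factors is a version of measurable separability [4], and our notion of genericity follows [17]. The new steps are to find the excluded directions without knowing them, and to remove the linear ambiguity without a proxy.

Section 2 describes the setting. Section 3 states the identification theorem, gives an estimator with an error bound, and applies both to policy evaluation in confounded bandits. Section 4 gives examples. The proofs are in the appendices.

## 2 Preliminaries

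**Notation.** We write $\Delta_k$ for the probability simplex in $\mathbb R^k$ and $\Delta_k^\circ$ for its strictly positive part. Let
$$H=\{z\in\mathbb R^k:\mathbf 1^\top z=0\},\qquad \mathfrak g=\{G\in\mathbb R^{k\times k}:\mathbf 1^\top G=0\}.$$
A *fibre* of a map is a nonempty level set, and $D$ denotes the derivative. The norm $\|\cdot\|_{P(A)}$ is the $L^2$ norm under the law of $A$.

### 2.1 Problem Setting

We observe a treatment $A$ and a real outcome $Y$. The treatment has a positive density on a connected open set $\mathcal A\subset\mathbb R^d$. The confounder $U\in\{1,\dots,k\}$ is hidden.

**Definition 1.** A *model of size* $(b,k,p)$ consists of

- a continuous map $\psi:\mathcal A\to\mathbb R^b$, and laws $Q_1(t),\dots,Q_k(t)$ on $\mathbb R$ that are weakly continuous in $t\in\mathcal T:=\psi(\mathcal A)$;
- locally Lipschitz maps $\phi:\mathcal A\to\mathbb R^p$ and $\rho:\phi(\mathcal A)\to\Delta_k$, with composition $x=\rho\circ\phi$.

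The model specifies that $Y=Y^{(A)}$ and
$$P(U=u\mid A=a)=x_u(a),\qquad P(Y^{(a)}\in\cdot\mid U=u,A)=Q_u(\psi(a)).$$

We call $\psi,\phi$ the *encoders* and $Q,\rho$ the *heads*. We regard $Q(t)$ as the linear map $z\mapsto\sum_u z_uQ_u(t)$. The law of $Y^{(a)}$ among units that received $a'$ is
$$K(a,a')=Q(\psi(a))\,x(a'). \tag{1}$$
The data reveal only the diagonal $P_a:=K(a,a)$. We want the interventional law $\mathbb E[K(a,A)]$ and its mean, the structural function $f_{\rm struct}(a)$.

Two models are *equivalent* if they give the same $P_a$ for all $a$. Sizes are compared lexicographically: first by $b$, then by $k$, then by $p$. Quantities of a competing model carry a tilde. The following assumptions concern the true model only.

**Assumption 1 (Structure).** We have $b\ge1$. The encoders are $C^1$ submersions with connected fibres, and $\rho$ is $C^1$ with values in $\Delta_k^\circ$.

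We write $F_t=\psi^{-1}(t)$.

**Assumption 2 (Curvature of the Outcome).**

1. For every finite-dimensional space $V$ of signed measures, the set $\{t: Q(t)z\in V\text{ for some }z\in\Delta_k^\circ\}$ has no connected subset with more than one point.
2. $Q(t)$ is injective for almost every $t$.

Thus a change in the causal features cannot be imitated by reweighting finitely many fixed laws.

For an example of part 1, let $Q_u(t)$ have parameter $\mu_u(t)$ in a linearly independent family of laws, with $\mu=(\mu_1,\dots,\mu_k)$ injective. The finite mixtures that lie in $V$ then involve only finitely many parameter values, so the set is finite. This covers Gaussian and Poisson outcomes. It also covers $Y=\mu_U(\psi(A))+\varepsilon$ with any independent noise, because the translates of a law are linearly independent, as their characteristic functions near zero show. The family need not be known, and competing models need not use it.

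**Assumption 3 (Completeness and Rigidity of the Posterior).**

1. For every $t\in\mathcal T$, the set $x(F_t)$ spans $\mathbb R^k$.
2. For almost every $t$, the following holds for every linear map $\Omega:\mathbb R^b\to\mathfrak g$. If
$$v\mapsto Dx(a)v+\Omega(D\psi(a)v)\,x(a) \tag{2}$$
has rank at most $p$ at every $a\in F_t$, then $\Omega(D\psi(a)v)=0$ for all $a\in F_t$ and $v\in\ker D\phi(a)$.

Part 1 is the usual completeness condition of PCL. Part 2 is simplest when $(\psi,\phi)$ is a submersion and $\rho$ is an immersion. Directions along $F_t$ then already contribute the $p$-dimensional range of $D\rho$ to (2). So part 2 follows from
$$G\in\mathfrak g,\quad G\rho(s)\in\operatorname{range}D\rho(s)\ \text{ for all } s\in\phi(F_t)\quad\Longrightarrow\quad G=0. \tag{3}$$
In words, the surface of posteriors has no infinitesimal affine symmetry.

### 2.2 Feature Maps in Place of Proxies

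Treatments in one fibre $F_t$ have the same effect but carry different information about $U$. Position within the fibre therefore acts as a treatment-inducing proxy. It determines the posterior on $F_t$ up to a matrix $M(t)$.

In PCL, the outcome-inducing proxy aligns these matrices across treatments. Here the second bottleneck does so. If $M(t)$ varies, it typically sweeps the $p$-dimensional surface of posteriors through a set of higher dimension, which $p$ features cannot describe. The exception occurs when $M$ varies with a quantity that both encoders retain.

**Definition 2.** A *common factor* is a locally Lipschitz function on $\mathcal A$ that is constant on every fibre of $\psi$ and on every fibre of $\phi$. The encoders are *separated* if all common factors are constant.

The encoders are separated whenever $(\psi,\phi)$ is a submersion, since a common factor is then locally constant. Section 4 shows that much less suffices.

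## 3 Deep Feature Causal Learning without Proxies

We first state the identification results, then give the estimator and its guarantees.

### 3.1 Identification with Two Bottlenecks

**Theorem 1.** Let a model of size $(b,k,p)$ satisfy Assumptions 1–3. Every equivalent model that is no larger has the following properties.

1. We have $\tilde b=b$ and $\tilde k=k$. The fibres of $\psi$ are the connected components of the fibres of $\tilde\psi$.
2. We have $\tilde x(a)=M(\psi(a))\,x(a)$, where the entries of $M\circ\psi$ are common factors.
3. We have $\tilde K(a,a')=K(a,a')$ whenever all common factors agree at $a$ and $a'$.

In particular, if the encoders are separated, then $\tilde K=K$, and the two models have the same interventional laws.

The size need not be known, because any smallest equivalent model is no larger than the true one. Identification also holds without a minimality rule. If two equivalent models of any sizes both satisfy Assumptions 1–3 and have separated encoders, then applying the theorem to the larger one shows that they have the same $K$. This comparison includes unconfounded models, for which $k=1$ and $p=0$. Confounded data can always be fitted by an unconfounded model with a wider $\psi$, but that model violates Assumption 2.

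The assumptions on the heads are generic.

**Proposition 2.** Let the encoders be as in Assumption 1.

1. Suppose that $k\ge p+2$ and that $\phi$ is nonconstant on every nonempty relatively open subset of every $F_t$. Fix any $C^1$ map $\ell:\mathbb R^p\to H$. For Lebesgue-almost every polynomial $q:\mathbb R^p\to H$ of degree at most $2bk^2$, the head $\rho=\operatorname{softmax}(\ell+q)$ satisfies Assumption 3.
2. Suppose that $\mathcal T$ is bounded. Fix densities $g_u(t,\cdot)$ on $[-1,1]$ that are $C^1$ in $(t,y)$ and bounded away from zero. Fix a uniformly bounded orthonormal sequence $(e_j)$ in $L^2[-1,1]$, orthogonal to the constants. Let $Q_u(t)$ have density
$$g_u(t,y)+\sum_{j\ge1}\xi_{uj}(t)e_j(y).$$
Here the $\xi_{uj}$ are independent random polynomials of degree at most $j$ with absolutely continuous coefficient vectors, small enough that the series converges uniformly and preserves positivity. Then Assumption 2 holds almost surely.

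Neither $k\ge p+2$ nor separation can be dropped.

**Proposition 3.** Let Assumptions 1 and 2 hold, with $k\ge2$ and $\inf_{u,a}x_u(a)>0$. If $k\le p+1$, or if the encoders are not separated, then some equivalent model of the same size has different interventional laws. Moreover, if a common factor differs at $a$ and $a'$, and $Q(\psi(a))$ is injective, then this model can be chosen with $\tilde K(a,a')\ne K(a,a')$.

Together these results give the sharp criterion.

**Corollary 4.** Let the encoders be bounded and as in Assumption 1, with $\phi$ nonconstant on every nonempty relatively open subset of every $F_t$. Let $k\ge2$, and perturb the heads generically as in Proposition 2. Then all equivalent models of size at most $(b,k,p)$ have the same interventional laws **if and only if** $k\ge p+2$ and the encoders are separated.

The proofs are in Appendix A.

### 3.2 The Estimator

From here to the end of Section 3, outcomes lie in $[-1,1]$. For a signed measure $\nu$ with Fourier transform $\hat\nu$, let
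$$\|\nu\|^2=\Big(\int y\,d\nu\Big)^2+\int|\hat\nu(\omega)|^2\,\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}\,d\omega .$$
This is the maximum mean discrepancy norm of the kernel $yy'+e^{-(y-y')^2/2}$.

Let $\mathcal H$ be a class of models of size $(b,k,p)$ in which $\tilde x$ and $\tilde Q_u\circ\tilde\psi$ are $L$-Lipschitz. Networks with bounded weights are an example. Given a sample $S=\{(a_i,y_i)\}_{i=1}^n$ and independent treatments $\{\check a_i\}_{i=1}^{n'}$, we proceed as follows.

1. Find a model in $\mathcal H$ that minimizes $\frac1n\sum_i\|\tilde P_{a_i}-\delta_{y_i}\|^2$ up to an error $\epsilon_{\rm opt}$.
2. Form its kernel $\hat K$ by (1).
3. Return $\hat f_{\rm struct}(a)=\frac1{n'}\sum_i\int y\,\hat K(a,\check a_i)(dy)$.

Training feeds the same treatment to both encoders, and causal prediction feeds them different treatments. There is a single supervised loss, whose excess risk is
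$$\mathcal E=\mathbb E\|\tilde P_A-P_A\|^2.$$

### 3.3 Consistency

For an error bound we require encoders that vary independently, and quantitative forms of Assumptions 2 and 3.

**Assumption 4.**

1. For some map $r$, the map $a\mapsto(\psi(a),\phi(a),r(a))$ is bi-Lipschitz from $\mathcal A$ onto $(0,1)^d$. The density of $A$ is bounded above and away from zero.
2. The head $\rho$ is a $C^2$ embedding of $[0,1]^p$ into $\Delta_k^\circ$ that satisfies (3).
3. The head $Q$ is Lipschitz, and $\|Q(t)z\|\ge c_0|z|$ for some $c_0>0$ and all $t,z$.
4. There are $C_0$ and $\alpha\in(0,1]$ such that, for every connected $E\subset\mathcal A$ and every space $V$ of dimension at most $k$,
$$\operatorname{diam}\psi(E)\le C_0\sup_{a\in E}\operatorname{dist}(P_a,V)^\alpha .$$

Lemma 10 verifies part 4, with $\alpha=1/(k^2(k+1))$, for additive noise of any bounded distribution.

**Theorem 5.** Let Assumption 4 hold, and put $\beta=\alpha/(b+p+3)$. There is a constant $C$, depending only on $L$, the true model and the law of $A$, with the following property. For every model in $\mathcal H$ with excess risk $\mathcal E$, there is a function $\Gamma\ge0$ such that
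$$\|\tilde K(a,a')-K(a,a')\|\le\Gamma(a)+\Gamma(a')\quad\text{for all }a,a',\qquad \|\Gamma\|_{P(A)}\le C\mathcal E^{\beta}.$$

The bound applies to every network in the class, however it was trained.

Let $\kappa=\inf_{\mathcal H}\mathcal E$ be the misspecification error, and let $\hat{\mathfrak R}_S$ be the empirical Rademacher complexity of the loss class. Put
$$\mathcal E_n=\kappa+\epsilon_{\rm opt}+4\hat{\mathfrak R}_S+48\sqrt{\frac{\log(2/\delta)}{2n}} .$$

**Proposition 6.** Under Assumption 4, with probability at least $1-3\delta$,
$$\|\hat f_{\rm struct}-f_{\rm struct}\|_{P(A)}\le 2C\mathcal E_n^{\beta}+k\sqrt{\frac{\log(2k/\delta)}{2n'}} .$$

This bound takes the size as known. We do not claim that the exponent is optimal, or that gradient descent makes $\epsilon_{\rm opt}$ small.

### 3.4 Policy Evaluation

As in [22], we may view $Y$ as a reward and the data as the log of an agent who saw $U$. A policy $\pi:\mathcal A\to\mathcal A$ modifies the logged action, for instance by lowering every dose by a tenth. Its value and our estimate are
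$$v(\pi)=\mathbb E\int y\,K(\pi(A),A)(dy),\qquad \hat v(\pi)=\frac1{n'}\sum_i\int y\,\hat K(\pi(\check a_i),\check a_i)(dy).$$

**Proposition 7.**

1. Under Assumptions 1–3, suppose that $\pi$ preserves all common factors. Then every equivalent model that is no larger gives the true value $v(\pi)$. With separated encoders, this covers all policies.
2. Under Assumption 4, suppose that $\|l\circ\pi\|_{P(A)}\le\eta\|l\|_{P(A)}$ for all $l$. Then, with probability at least $1-3\delta$,
$$|\hat v(\pi)-v(\pi)|\le(1+\eta)C\mathcal E_n^\beta+\sqrt{2\log(2/\delta)/n'} .$$

The proofs for Sections 3.3 and 3.4 are in Appendix B.

## 4 Examples

**Gaussian mixture treatments.** Let $A\mid U=u\sim N(m_u,I_d)$, where the means span an affine space of dimension $p$. Taking $\phi$ to be the projection onto this space gives $\rho_u(s)\propto\exp(\langle s,m_u\rangle+c_u)$. Suppose that the differences $m_v-m_u$, $u\ne v$, are distinct, and that each mean is an affine combination of the others. Let $\psi$ be any map with connected fibres such that $(\psi,\phi)$ is a submersion.

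Completeness holds because distinct exponentials are linearly independent. To check (3), suppose that $G\rho(s)\in\operatorname{range}D\rho(s)$ on an open set. For any $z$ with $\sum_u z_u=0$ and $\sum_u z_um_u=0$, we then have
$$0=\sum_u z_u\frac{(G\rho(s))_u}{\rho_u(s)}=\sum_{u,v}z_uG_{uv}\,e^{c_v-c_u}e^{\langle s,m_v-m_u\rangle}.$$
Each $u$ has such a $z$ with $z_u\ne0$, so $G$ is diagonal. Since $\mathbf 1^\top G=0$, we get $G=0$.

Effects are therefore identified for every outcome head satisfying Assumption 2. The smallest instance has a two-dimensional treatment and three classes, with means at positions $0,1,3$ on a line.

**Encoders that discard one dimension each.** On $(0,1)^3$, let
$$\psi(a)=(a_1,a_2),\qquad \phi(a)=(a_3,\ a_2-a_1a_3).$$
A common factor is a function of $(a_1,a_2)$ that is constant along segments of every slope in $(0,1)$, so it is constant. Corollary 4 gives generic identification for $k\ge4$. Here $(\psi(A),\phi(A))$ has no joint density, so ordinary adjustment for $\phi(A)$ would be unavailable even if both encoders were known.

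**A scalar dose with covariates.** Take $A=(A_0,X)$, where $A_0$ is the dose and $X$ contains continuous covariates. The outcome law under dose $a_0$ is $\mathbb E[K((a_0,X),(A_0,X))]$. Theorem 1 can identify it even when every covariate affects both the dose and the outcome, so that none is an instrument.

**Scope.** A continuous confounder is covered if its posterior is a mixture $\sum_{i\le k}x_i(a)\nu_i$ of fixed laws, since (1) then holds with the mechanisms averaged over the $\nu_i$. Some restriction of this kind is needed, because the choice $U=A$ explains any data with no causal effect. Binary outcomes are not covered, since they are always fitted by an unconfounded model with the single feature $P_a\{1\}$.

## 5 Conclusion

We have shown that two feature maps of the treatment can do the identifying work of two proxies. For a confounder with $k$ classes and generic mechanisms, this happens exactly when the posterior uses at most $k-2$ features and the encoders are separated. Under quantitative assumptions, predictive accuracy then implies causal accuracy at a polynomial rate. The optimal exponent, rates for encoders that do not vary independently, and guarantees for gradient training remain open.

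## Appendix A Identifiability

### A.1 Fibres of a bottleneck

We use two classical facts [23].

- Every open cover of a compact subset of $\mathbb R^m$ has a finite open refinement in which each point lies in at most $m+1$ sets.
- (Lebesgue's covering theorem.) If finitely many relatively open sets cover $[0,1]^{m+1}$ and none meets two opposite faces, then some point lies in $m+2$ of them.

The next lemma is a known consequence, and we include its proof.

**Lemma 8.** Every continuous map $f:[0,1]^{m+1}\to\mathbb R^m$ is constant on some connected set that meets two opposite faces.

*Proof.* Suppose not. Each component of a fibre $f^{-1}(z)$ then avoids at least one face from every opposite pair. In a compact metric space, a component is the intersection of the clopen sets containing it. Hence the component has a clopen neighbourhood in the fibre that avoids the same faces.

By compactness, the fibre splits into finitely many disjoint compact pieces, none of which meets opposite faces. Enlarge them to disjoint open sets with the same property. Their union contains $f^{-1}(N_z)$ for some open ball $N_z$ around $z$.

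Refine $\{N_z\}$ to a finite open cover of the image with multiplicity at most $m+1$. Intersect the preimage of each member with the disjoint open sets belonging to one $N_z$ that contains it. This gives a cover of the cube with multiplicity at most $m+1$, in which no set meets opposite faces. That contradicts Lebesgue's theorem. ∎

### A.2 Proof of Theorem 1

Since $\psi$ is a submersion, countably many $C^1$ charts $(t,\sigma)$ cover $\mathcal A$, each a product of open cubes with $t=\psi(a)$.

**Step 1: the causal features.** Let $E$ be a connected set on which $\tilde\psi$ is constant. The laws $P_a=Q(\psi(a))x(a)$, $a\in E$, lie in the span of $\tilde k$ fixed laws. By Assumption 2.1, $\psi$ is constant on $E$.

Suppose that $\tilde b<b$. Pad $\tilde\psi$ with zeros to a map into $\mathbb R^{b-1}$, and apply Lemma 8 on a $t$-cube with $\sigma$ fixed. This gives a connected set on which $\tilde\psi$ is constant and $\psi$ is not, a contradiction. Hence $\tilde b=b$, and therefore $\tilde k\le k$.

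Now take two points $(t,\sigma_0)$ and $(t,\sigma_1)$ in a chart. Apply Lemma 8 to $\tilde\psi$ on $I\times[\sigma_0,\sigma_1]$, where $I$ is a small closed cube around $t$. The resulting connected set has a constant first coordinate $t_I\in I$, so it must join the faces $\sigma=\sigma_0$ and $\sigma=\sigma_1$. Thus
$$\tilde\psi(t_I,\sigma_0)=\tilde\psi(t_I,\sigma_1).$$
Shrinking $I$ gives the same equality at $t$. So $\tilde\psi$ is locally constant on $F_t$, and it is constant there because $F_t$ is connected. This proves the claim about fibres. Write $R(t)$ for the value of $\tilde Q\circ\tilde\psi$ on $F_t$.

**Step 2: the posterior on each fibre.** Fix $t_0$. By Assumption 3.1, there are local $C^1$ sections $a_1(t),\dots,a_k(t)$ of $\psi$ such that the matrix $X(t)$ with columns $x(a_i(t))$ is invertible near $t_0$. Let $\tilde X(t)$ have columns $\tilde x(a_i(t))$. Equivalence gives
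$$R(t)\tilde X(t)=Q(t)X(t).$$

For almost every $t$, the right side has rank $k$. Hence $\tilde k=k$, and therefore $\tilde p\le p$. For these $t$, the map $R(t)$ is injective and $M(t):=\tilde X(t)X(t)^{-1}$ is invertible. Since $R(t)M(t)=Q(t)$, we have $R(t)\big(\tilde x(a)-M(t)x(a)\big)=0$ on $F_t$. It follows that
$$\tilde x(a)=M(t)x(a)\qquad(a\in F_t). \tag{4}$$

The function $M$ is locally Lipschitz, and the preimage of a null set under a submersion is null. By continuity, (4) holds for all $t$ near $t_0$. By Assumption 3.1, equation (4) determines $M(t)$ uniquely, so the local definitions agree and define $M$ on all of $\mathcal T$. Also $\mathbf 1^\top M=\mathbf 1^\top$, because the columns of $X$ and $\tilde X$ sum to one.

**Step 3: alignment across fibres.** Suppose that $M$ is differentiable and invertible at $t$. Put $\Omega(\tau)=M(t)^{-1}\big(DM(t)\tau\big)$, which lies in $\mathfrak g$. By (4), $\tilde x$ is differentiable at every $a\in F_t$, with
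$$D\tilde x(a)v=M(t)\big[Dx(a)v+\Omega(D\psi(a)v)\,x(a)\big].$$

If $\tilde\phi$ is also differentiable at $a$, then $\ker D\tilde\phi(a)\subset\ker D\tilde x(a)$, because $\tilde\rho$ is locally Lipschitz. The map (2) then has rank at most $p$.

By Rademacher's theorem and Fubini's theorem, for almost every $t$ these conditions hold on a dense subset of $F_t$. The map (2) is continuous in $a$, so the rank bound holds on all of $F_t$. Assumption 3.2 now shows that $D(M\circ\psi)$ vanishes on $\ker D\phi$ almost everywhere.

In a chart adapted to $\phi$, the function $M\circ\psi$ is locally Lipschitz, and its partial derivatives along the fibres vanish almost everywhere. It is therefore independent of the fibre coordinates. The fibres of $\phi$ are connected, so the entries of $M\circ\psi$ are common factors.

**Step 4: counterfactual laws.** Suppose that all common factors agree at $a$ and $a'$, so that $M(\psi(a))=M(\psi(a'))$. Write $x(a')=\sum_i c_i\,x(a_i)$ with $a_i\in F_{\psi(a)}$. By (4), we also have $\tilde x(a')=\sum_i c_i\,\tilde x(a_i)$. Therefore
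$$\tilde K(a,a')=\sum_i c_i\,R(\psi(a))\,\tilde x(a_i)=\sum_i c_iP_{a_i}=K(a,a').\qquad∎$$

### A.3 Proof of Proposition 2

**Lemma 9.** Let $\mathcal Z\subset\mathbb R^m$ be open, and let $F:\mathbb R^n\times\mathcal Z\to\mathbb R^N$ be $C^1$, where $N>m$. Suppose that $\partial_qF(q,z)$ is surjective at every zero of $F$. Then $F(q,\cdot)$ has no zero for almost every $q$.

*Proof.* The zero set is a $C^1$ manifold of dimension $n+m-N<n$, so its projection to $\mathbb R^n$ is null. ∎

**Posterior head.** The hypotheses imply $p\ge1$ and $k\ge3$. Put $N=bk^2$, which exceeds both $b+k$ and $bk(k-1)$. Write $\rho_q=\operatorname{softmax}(\ell+q)$.

The values and derivatives of $q$ at $N$ distinct points $s_i$ can be prescribed freely. To see this, use affine functions multiplied by $\prod_{j\ne i}|s-s_j|^2$. Recall also that softmax is a diffeomorphism from $H$ onto $\Delta_k^\circ$.

Consider the countably many *configurations* consisting of a chart and $N$ rational points $\sigma_1,\dots,\sigma_N$ of its second factor. A configuration is *valid* at $t$ if the points $s_i=\phi(t,\sigma_i)$ are distinct. This is an open condition on $t$. On any nonempty relatively open subset of $F_t$, the map $\phi$ takes infinitely many values. Such a subset therefore contains the points $a_i=(t,\sigma_i)$ of a valid configuration.

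*Completeness.* For each configuration, apply Lemma 9 to
$$F(q,t,c)=\big(c^\top\rho_q(s_i)\big)_{i\le N},$$
with $t$ valid and $c\notin\mathbb R\mathbf 1$. The derivative in $q$ is surjective because $c$ does not annihilate $H$. Thus, for almost every $q$, no such $c$ annihilates any set $x(F_t)$. Nonzero multiples of $\mathbf 1$ do not either. This proves Assumption 3.1.

*Rigidity.* Say that $\Omega$ is *active* at $a$ if $\Omega\circ D\psi(a)$ is nonzero on $\ker D\phi(a)$. This condition is open in $(\Omega,a)$. For a configuration valid at $t$, call $(t,q)$ *bad* if some $\Omega$ is active at every $a_i$ and gives (2) rank at most $p$ at every $a_i$.

Fix the configuration and $t$. Let $J=\Delta_k^\circ\times\operatorname{Hom}(\mathbb R^p,H)$ be the space of values and derivatives of $\rho$. At a point $(z,\Lambda)\in J$, the map (2) at $a_i$ is
$$v\mapsto\Lambda\,D\phi(a_i)v+\Omega(D\psi(a_i)v)\,z .$$

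We claim that if $\Omega$ is active at $a_i$, then the condition that this map has rank at most $p$ defines a proper algebraic subset of $J$. Choose $v_0\in\ker D\phi(a_i)$ and $z$ so that the image of $v_0$ is nonzero. Choose $v_1,\dots,v_p$ that $D\phi(a_i)$ maps to a basis. By varying $\Lambda$, we can give $v_1,\dots,v_p$ arbitrary images in $H$ without changing the image of $v_0$. Since $\dim H=k-1\ge p+1$, rank $p+1$ is attained. This proves the claim.

Consider the semialgebraic set of all $(\Omega,j_1,\dots,j_N)$, with $j_i\in J$, for which $\Omega$ is active and the rank bound holds at every $a_i$. The dimension of a semialgebraic set is at most the dimension of a base plus the largest dimension of a fibre over it, and projections do not increase dimension [1]. The projection of our set to $J^N$ therefore has dimension at most
$$bk(k-1)+N(\dim J-1)<N\dim J,$$
so it is null. The map from $q$ to $J^N$ is an affine surjection followed by a diffeomorphism. Hence $(t,q)$ is bad only for a null set of $q$.

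The set of bad pairs is the projection of a locally closed set, so it is Borel. By Fubini's theorem, for almost every $q$, almost no $t$ is bad for any configuration. Take such $q$ and $t$, and suppose that $\Omega$ satisfies the rank bound on $F_t$. If $\Omega$ were active somewhere on $F_t$, it would be active at all points of some valid configuration, and $(t,q)$ would be bad. This proves Assumption 3.2.

**Outcome head.** Fix any $N$ and labels $u_1,\dots,u_N$. Let $\mathcal Z$ consist of all $(t_1,\dots,t_N,c)$ such that the pairs $(t_i,u_i)$ are distinct and $c\in\mathbb R^N\setminus\{0\}$. For $N(b+1)+1$ indices $j\ge N$, put
$$F_j=\sum_i c_i\Big(\int g_{u_i}(t_i,y)e_j(y)\,dy+\xi_{u_ij}(t_i)\Big).$$
By polynomial interpolation, $F_j$ is a nonconstant affine function of the coefficients of $(\xi_{uj})_u$. It involves no other coefficients. Lemma 9 shows that the $F_j$ almost surely have no common zero.

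Taking a countable union, the whole family $\{Q_u(t)\}_{u,t}$ is almost surely linearly independent. Every $Q(t)$ is then injective, and the set in Assumption 2.1 has at most $\dim V$ points. ∎

### A.4 Proof of Proposition 3

Let $c$ be a nonconstant common factor or, if $k\le p+1$, the first coordinate of $\psi$. Fix $a'$, and put
$$\gamma=\min\Big\{|c-c(a')|,\ \tfrac12\inf_{u,a}x_u(a)\Big\}.$$
With $\mathbf e_1$ the first vertex of $\Delta_k$, define
$$\tilde Q_u=(1-\gamma)Q_u+\gamma Q_1,\qquad \tilde x=\frac{x-\gamma\mathbf e_1}{1-\gamma}.$$
These are probability laws and probability vectors, and $\sum_u\tilde x_u\tilde Q_u=\sum_u x_uQ_u$.

The function $\gamma$ factors through $\psi$, so we may keep $\tilde\psi=\psi$. If $c$ is a common factor, we may also keep $\tilde\phi=\phi$. Local sections of the encoders show that the new heads have the required regularity. If $k\le p+1$, we may instead take $\tilde\phi=(\tilde x_1,\dots,\tilde x_{k-1})$, padded with zeros. In both cases the size is unchanged.

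The two interventional laws at $a$ differ by
$$Q(\psi(a))\Big[(1-\gamma(a))\,\mathbb E\tilde x(A)+\gamma(a)\mathbf e_1-\mathbb Ex(A)\Big].$$
Since $\mathbb E\tilde x(A)\ne\mathbf e_1$, the bracket vanishes for at most one value of $\gamma(a)$. As $\gamma$ is continuous and nonconstant, the bracket is nonzero on a nonempty open set. By Assumption 2.2, the laws differ almost everywhere on that set.

Finally, $\gamma(a')=0$ gives
$$\tilde K(a,a')-K(a,a')=\gamma(a)\,Q(\psi(a))\big(\mathbf e_1-x(a')\big).$$
This is nonzero if $c(a)\ne c(a')$ and $Q(\psi(a))$ is injective. ∎

Corollary 4 follows from Theorem 1 and Propositions 2 and 3, because a softmax head is bounded away from zero on a bounded set.

## Appendix B Consistency

### B.1 Proof of Theorem 5

We use the coordinates $a=(t,s,r)$ of Assumption 4.1, and write $\sigma=(s,r)$. Constants depend only on $L$, the true model and the law of $A$.

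Condition (3) implies that the values of $\rho$ span $\mathbb R^k$, since otherwise a rank-one element of $\mathfrak g$ would annihilate them all. Fix $s_1,\dots,s_k\in(0,1)^p$ such that the matrix $X$ with columns $\rho(s_i)$ is invertible. Fix also $t^*\in(0,1)^b$.

**Step 1: from mean error to uniform error.** The function $e(a)=\|\tilde P_a-P_a\|$ is bounded and Lipschitz. For a base point $r^*$, let
$$\epsilon(r)=\sup_{t,s,\lambda}e\big(t,s,(1-\lambda)r^*+\lambda r\big),$$
where $(t,s,\lambda)$ ranges over the unit cube of dimension $m=b+p+1$. By the Lipschitz property, $e\ge\epsilon(r)/2$ on a part of this cube whose volume is at least a constant times $\epsilon(r)^m$. Hence
$$\epsilon(r)^{m+2}\le C\int e^2\,dt\,ds\,d\lambda .$$

If $r^*$ and $r$ are independent and uniform, their convex combination has density at most $2^d$. Averaging shows that some $r^*$ satisfies $\int\epsilon(r)^{m+2}dr\le C\mathcal E$. Fix this $r^*$. By Jensen's inequality,
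$$\Big(\int\epsilon(r)^{2\alpha}dr\Big)^{1/2}\le C\mathcal E^{\beta}. \tag{5}$$

Let $\tilde X(t)$ have columns $\tilde x(t,s_i,r^*)$. Put $M(t)=\tilde X(t)X^{-1}$ and $M_*=M(t^*)$. The function $M$ is continuous and bounded, and $\mathbf 1^\top M=\mathbf 1^\top$. We will prove that, for every $a=(t,s,r)$,
$$|\tilde x(a)-M_*x(a)|+\|\tilde Q(\tilde\psi(a))M_*-Q(t)\|\le C\epsilon(r)^\alpha. \tag{6}$$

The left side is bounded, so it suffices to bound it by $Ch$ for every sufficiently small $h>\epsilon(r)^\alpha$. Fix such an $h$. We work in the convex set $(0,1)^{b+p}\times[r^*,r]$, on which $e\le h^{1/\alpha}\le h$.

**Step 2: the outcome head is nearly constant on fibres.** Let $\sigma^*=(s_1,r^*)$ and $R(t)=\tilde Q(\tilde\psi(t,\sigma^*))$. Given $(t,\sigma)$, apply Lemma 8 to $\tilde\psi$ on $I\times[\sigma^*,\sigma]$. Here $I\subset(0,1)^b$ is a closed cube of side $2C_0h$ that contains $t$.

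By Assumption 4.4, the first coordinate varies by at most $C_0h$ on the resulting connected set. That set must therefore join $\sigma^*$ to $\sigma$. The Lipschitz bound on $\tilde Q\circ\tilde\psi$ now gives
$$\tilde Q(\tilde\psi(t,\sigma))=R(t)+O(h),\qquad R(t)\,\tilde x(t,\sigma)=Q(t)\rho(s)+O(h). \tag{7}$$

In particular, $R(t)\tilde X(t)=Q(t)X+O(h)$. The right side has smallest singular value bounded away from zero. Both factors on the left are bounded and $\tilde X(t)$ is square, so each of them also has smallest singular value bounded away from zero. Thus $M(t)^{-1}$ is bounded, and (7) yields
$$R(t)M(t)=Q(t)+O(h),\qquad \tilde x(t,\sigma)=M(t)\rho(s)+O(h). \tag{8}$$

**Step 3: $M$ is nearly constant.** Put $G(t)=M_*^{-1}M(t)-I_k$, which lies in $\mathfrak g$. Let $\theta=C_1h$, with $C_1\ge1$ to be chosen. No other constant in this step depends on $C_1$.

Suppose that $|G(t)|\ge\theta$ for some $t$. Let $t^\dagger$ be the first point on the segment from $t^*$ to $t$ at which $|G|=\theta$. For any $s\in(0,1)^p$, choose a closed cube $I'\subset(0,1)^p$ of side $C_2\theta$ that contains $s$. Apply Lemma 8 to $\tilde\phi$ on $[t^*,t^\dagger]\times I'\times\{r^*\}$.

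We obtain a connected set on which $\tilde x$ is constant. By (8), any two of its points $(t',s')$ and $(t'',s'')$ satisfy
$$(I_k+G(t'))\rho(s')=(I_k+G(t''))\rho(s'')+O(h).$$
The embedding $\rho$ is bi-Lipschitz, so $|s'-s''|\le C\theta$. Choose $C_2>C$. The set then cannot join opposite faces of $I'$, so we may take $t'=t^*$ and $t''=t^\dagger$. Taylor expansion at $s$ gives
$$G(t^\dagger)\rho(s)=D\rho(s)(s'-s'')+O(h+\theta^2).$$

By (3), the function
$$G\mapsto\sup_s\operatorname{dist}\big(G\rho(s),\operatorname{range}D\rho(s)\big)$$
is a norm on the finite-dimensional space $\mathfrak g$. Since $s$ was arbitrary, we conclude that $\theta\le C_3(h+\theta^2)$.

Take $C_1=1+3C_3$, and require $h$ to be so small that $C_3\theta\le\frac12$ and $C_2\theta<1$. Then $\theta\le2C_3h<\theta$, a contradiction. Hence $M(t)=M_*+O(h)$ for all $t$. Together with (7) and (8), this proves (6).

**Step 4: the kernel.** We have
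$$\tilde K(a,a')-K(a,a')=\tilde Q(\tilde\psi(a))\big(\tilde x(a')-M_*x(a')\big)+\big(\tilde Q(\tilde\psi(a))M_*-Q(\psi(a))\big)x(a').$$
By (5) and (6), the theorem holds with $\Gamma(a)$ a constant multiple of $\epsilon(r(a))^\alpha$. ∎

### B.2 Quantitative curvature for additive noise

**Lemma 10.** Let $Q_u(t)$ be the law of $\mu_u(t)+\varepsilon$. Suppose that $\mu:\mathcal T\to[-1,1]^k$ is bi-Lipschitz onto its image and that $\inf_{u,a}x_u(a)>0$. Then Assumption 4.4 holds with $\alpha=1/(k^2(k+1))$.

*Proof.* Let $\theta=\operatorname{diam}\psi(E)>0$ and $\epsilon=\sup_{a\in E}\operatorname{dist}(P_a,V)$. Below, $c$ denotes positive constants.

For some $u$, the set $\mu_u(\psi(E))$ is an interval of length at least $c\theta$. We can therefore choose $a_0,\dots,a_k\in E$ in turn so that $\mu_u(\psi(a_j))$ is at distance at least $c\theta$ from each of the $jk$ entries of the list
$$Z_j=\big(\mu_v(\psi(a_i)):i<j,\ v\le k\big).$$

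Let $\chi$ be the characteristic function of $\varepsilon$. Choose $\omega_0\in(0,\frac12]$ so that $|\chi|\ge\frac12$ on $I=\{|\omega|\le2(k^2+1)\omega_0\}$. Define
$$g_j(z)=\Big(\frac{\sin\omega_0z}{\omega_0z}\Big)^2\prod_{\zeta\in Z_j}\sin^2\big(\omega_0(z-\zeta)\big).$$
The first factor is the Fourier transform of a triangular density on $[-2\omega_0,2\omega_0]$. Each remaining factor combines the frequencies $0,\pm2\omega_0$ with coefficients of total modulus one. Hence $g_j(z)=\int_Ie^{i\omega z}w_j(\omega)\,d\omega$ with $|w_j|\le1/(2\omega_0)$.

The functionals $\Lambda_j(\nu)=\operatorname{Re}\int_I\hat\nu\,w_j/\chi\,d\omega$ therefore satisfy $|\Lambda_j(\nu)|\le C\|\nu\|$, and
$$\Lambda_j(P_a)=\sum_v x_v(a)\,g_j\big(\mu_v(\psi(a))\big).$$
This vanishes at $a_i$ for $i<j$, and it is at least $c\theta^{2jk}$ at $a_j$. The matrix $(\Lambda_j(P_{a_i}))_{0\le i,j\le k}$ is thus triangular, with determinant at least $c\theta^{k^2(k+1)}$.

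Replacing each $P_{a_i}$ by its projection onto $V$ changes the bounded entries by $O(\epsilon)$ and makes the matrix singular. So $\theta^{k^2(k+1)}\le C\epsilon$. ∎

### B.3 Consistency Results for Causal Parameters

We follow the Rademacher argument of [22]. The loss takes values in $[0,8]$. By [14, Theorem 3.3], applied in both directions, with probability at least $1-2\delta$ the empirical and population losses differ by at most
$$2\hat{\mathfrak R}_S+24\sqrt{\log(2/\delta)/(2n)}$$
uniformly over $\mathcal H$. The population loss equals $\mathcal E$ plus a constant. On this event the fitted model has $\mathcal E\le\mathcal E_n$, so Theorem 5 gives $\|\Gamma\|_{P(A)}\le C\mathcal E_n^\beta$.

*Proof of Proposition 6.* Let $\hat x$ be the fitted posterior. Since $|\int y\,d\nu|\le\|\nu\|$ and the outcomes lie in $[-1,1]$,
$$|\hat f_{\rm struct}(a)-f_{\rm struct}(a)|\le\Gamma(a)+\mathbb E\Gamma(A)+\sum_u\Big|\frac1{n'}\sum_i\hat x_u(\check a_i)-\mathbb E\hat x_u(A)\Big|.$$
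By Hoeffding's inequality and a union bound, the last sum is at most $k\sqrt{\log(2k/\delta)/(2n')}$ with probability at least $1-\delta$. Taking $L^2$ norms gives the claim. ∎

*Proof of Proposition 7.* Part 1 is Theorem 1.3 applied to the pairs $(\pi(a),a)$. For part 2, the conditional mean of $\hat v(\pi)$ given $S$ differs from $v(\pi)$ by at most
$$\mathbb E\Gamma(\pi(A))+\mathbb E\Gamma(A)\le(1+\eta)\|\Gamma\|_{P(A)}.$$
The summands of $\hat v(\pi)$ lie in $[-1,1]$, so Hoeffding's inequality bounds the deviation from this mean by $\sqrt{2\log(2/\delta)/n'}$ with probability at least $1-\delta$. ∎
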